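\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\pp}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Projecting onto bounded low-rank matrices:\\ lower bounds for the matrix completion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confidence sets of Carpentier, Klopp and L\"offler for matrix completion are centered at a projection onto the matrices of rank at most $k$ with entries in $[-1,1]$. We determine how well this projection can be approximated in polynomial time. If an $m\times m$ matrix has mean squared distance $\delta=m^{-\gamma}$ from the class, $0<\gamma\le1$, one can find a member of the class at mean squared distance $O(\sqrt{k\delta})$. For every fixed $k\ge19$ it is NP-hard to improve the exponent $1/2$. If the output may have rank $tk$, the best exponent is $1-\Theta(1/t)$; here the lower bound uses $k=O(\log m)$. Unless $\NP\subseteq\BPP$, the same square root is lost by every polynomial-time estimator with values in the class, under uniform sampling, when the true matrix is only known to lie within the minimax error of the class. Adaptive confidence sets for known variance can nevertheless be computed in polynomial time, by avoiding the projection.
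\end{abstract}

\section{Introduction}

In noisy matrix completion one observes about $n$ randomly chosen entries of an $m_1\times m_2$ matrix $M_0$, each with an error, and wants to infer the whole matrix. Two features of $M_0$ make this possible: its rank is small, and its entries lie in a known range, as ratings do in a recommender system. After rescaling, the parameter space is the class $\cA(k,1)$ of matrices of rank at most $k$ with entries in $[-1,1]$. The minimax mean squared error over this class is of order $k(m_1+m_2)/n$, and polynomial-time estimators attain it (see \cite{KLT,NW,Klopp}). Their values, however, need not lie in the class.

Uncertainty quantification for this problem was studied in \cite{CKLN}. For the Bernoulli model with known noise variance, that paper shows that honest confidence sets can adapt to the rank, using a test statistic defined by an infimum over $\cA(k,1)$. Carpentier, Klopp and L\"offler \cite{CKL} set out to replace this by a computable construction. They project a pilot estimator onto each class $\cA(k,1)$, choose $k$ by Lepski's rule, and center a Frobenius ball at the chosen projection. No algorithm for the projection is given. Each constraint alone is easy to impose, by truncating the singular values or by clipping the entries, and heuristics exist for imposing both \cite{KIP}. An approximation within a constant factor would be enough to preserve the rate.

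We show that no such approximation is available in polynomial time unless $\mathsf P=\NP$, and we find the exact exponent of the loss. For every fixed $k\ge19$, a mean squared distance $\delta=m^{-\gamma}$ to $\cA(k,1)$ becomes $\delta^{1/2+o(1)}$, where $m_1=m_2=m$ and $0<\gamma<2$. When the rank may grow, the exponent remains $1/2$ if the bound on the entries is relaxed by any constant factor. Relaxing the rank by a constant factor $t$ improves it only to $1-\Theta(1/t)$, for $\gamma\le1$. These are Theorems \ref{thm:lower} and \ref{thm:upper}.

The hardness survives random sampling. Assume that $\NP\not\subseteq\BPP$ and that $n$ is a power of $m$ strictly between $m$ and $m^2$. Then the rank chosen in \cite{CKL} cannot be computed in polynomial time, even on data generated from a bounded matrix of constant rank, provided the constant in Lepski's rule exceeds that in the pilot's risk bound (Corollary \ref{cor:lepski}). Moreover, over the bounded matrices within mean squared distance $m/n$ of $\cA(k,1)$, estimators with values in $\cA(k,1)$ can attain the rate $m/n$, but polynomial-time ones attain only $(m/n)^{1/2+o(1)}$ (Corollary \ref{cor:gap}). The goal of \cite{CKL} can still be reached: Section \ref{sec:conf} gives a polynomial-time adaptive confidence set that uses no projection.

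The closest earlier hardness results are of two kinds. Those for matrix completion \cite{GG,HMRW,CH} encode the hard instance in an adversarial pattern of observed entries. Those for fully observed matrices \cite{GS,Ban} replace the Frobenius norm by another entrywise norm. We know of no earlier inapproximability result for the Frobenius projection onto $\cA(k,1)$. Our proof converts a small gap for low-rank approximation in the sup-norm into a polynomial gap in the Frobenius norm. The sup-norm instances build on ideas from \cite{GS,PR,Ban,HMRW}, credited where they are used. Corollary \ref{cor:gap} is in the spirit of the gap found by Zhang, Wainwright and Jordan \cite{ZWJ} for regression estimators that are required to be sparse, where the design is ill-conditioned.

\subsection{Notation, assumptions and background}

Let $p=n/(m_1m_2)\le1$ and $d=m_1+m_2$. In the Bernoulli model we observe the pairs $(B_{ij},Y_{ij})$ with
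\begin{equation}\label{model}
Y_{ij}=B_{ij}\big((M_0)_{ij}+\varepsilon_{ij}\big),
\end{equation}
where the $B_{ij}$ are i.i.d.\ Bernoulli$(p)$ variables, independent of the noise, and $\|M_0\|_\infty\le1$.

\begin{assumption}\label{noise}
The $\varepsilon_{ij}$ are independent, with $\bE\varepsilon_{ij}=0$, $\bE\varepsilon_{ij}^2=\sigma^2$ and $|\varepsilon_{ij}|\le U$. The constants $0\le\sigma\le U$ are known.
\end{assumption}

We write $\|A\|_2$, $\|A\|$, $\|A\|_*$ and $\|A\|_\infty$ for the Frobenius, operator, nuclear and entrywise sup-norm, and $\sigma_j(A)$ for the $j$-th largest singular value. Set $[N]=\{1,\dots,N\}$ and
\begin{align*}
\cA(k,K)&=\{A:\ \rank A\le k,\ \|A\|_\infty\le K\},&
\ell(A,A')&=\frac{\|A-A'\|_2^2}{m_1m_2},\\
\rho(X;k,K)&=\min_{A\in\cA(k,K)}\ell(X,A),&
\omega_r(S)&=\min_{\rank W\le r}\|S-W\|_\infty .
\end{align*}

A \emph{pilot} is an estimator $\widehat M$ with $\|\widehat M\|_\infty\le1$ such that, for every $k_0\ge1$ and $M_0\in\cA(k_0,1)$,
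\begin{equation}\label{pilot}
\pp_{M_0}\big(\ell(\widehat M,M_0)\le C_0k_0d/n\big)\ge1-\beta .
\end{equation}
For $n\ge d\log d$, singular value thresholding followed by clipping gives a polynomial-time pilot with $\beta=O(1/d)$ and $C_0=C_0(\sigma,U)$; see \cite{Klopp,CKLN}. The rank chosen in \cite{CKL} is
\begin{equation}\label{lepski}
k^*=\min\{k:\ \rho(\widehat M;k,1)\le C_1kd/n\},
\end{equation}
where $C_1$ is any constant for which \eqref{pilot} holds.

Algorithms read and return rational numbers, and $\sigma$ and the exponents $\gamma$ below are rational. Estimators other than the pilot may be randomized. In the upper bounds we treat singular value decompositions and second-order cone programs as exact polynomial-time operations. Finite precision adds an exponentially small term to the error and does not affect the rank or sup-norm of the output.

\section{Lower bounds for the projection step}

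Except in Theorem \ref{thm:upper} we take $m_1=m_2=m$ in this section.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,2)$ and $\kappa>0$, and put $\delta=m^{-\gamma}$. Given $X\in[-1,1]^{m\times m}$, it is NP-hard to distinguish the case $\rho(X;k,1)\le\delta$ from each of the following.
\begin{itemize}
\item[(i)] $\rho(X;k,1)\ge\delta^{1/2+\kappa}$. Here $k\ge19$ is any fixed integer, and one may assume $\rank X\le k+17$.
\item[(ii)] $\rho(X;k,K)\ge\delta^{1/2+\kappa}$. Here $K\ge1$ is any fixed integer, and $k\le m^\kappa$ is part of the input.
\item[(iii)] $\rho(X;tk,3/2)\ge\delta^{1-c/t}$, provided $\gamma\le1$. Here $t\ge1$ is any fixed integer, $k\le560\log_2m$ is part of the input, and $c>0$ is a numerical constant.
\end{itemize}
\end{theorem}

The exponents in (i) and (ii) are optimal, and the one in (iii) is optimal up to the value of $c$.

\begin{theorem}\label{thm:upper}
Given $X\in\mathbb R^{m_1\times m_2}$ and integers $k,t\ge1$, one can compute in polynomial time a matrix $A\in\cA(tk,1)$ with
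\[
\ell(A,X)\le C\big(\rho+(k\rho)^{t/(t+1)}\big),\qquad \rho=\rho(X;k,1),
\]
where $C$ is a numerical constant.
\end{theorem}

Theorem \ref{thm:lower}(i) with $\gamma$ close to $2$ also shows that $\rho(X;k,1)$ is NP-hard to approximate within a factor $m^{1-\kappa}$. A factor $O(m)$ is attainable, as we note after the proof of Theorem \ref{thm:upper}.

We turn to the statistical consequences. In both corollaries $n=\lfloor m^{1+\gamma}\rfloor$ for a fixed $\gamma\in(0,1)$, and $m\to\infty$. The lower bounds hold already for noise that is uniform on $\{-\sigma,\sigma\}$.

\begin{corollary}\label{cor:lepski}
Let $\widehat M$ satisfy \eqref{pilot} with $\beta\le1/10$, and define $k^*$ by \eqref{lepski} with $C_1>C_0$. There is a constant $k_0$ such that, unless $\NP\subseteq\BPP$, no polynomial-time algorithm computes $k^*$ from the data with probability at least $9/10$ under every $M_0\in\cA(k_0,1)$.
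\end{corollary}

\begin{corollary}\label{cor:gap}
Fix $k\ge19$. Define the risk of an estimator $\widetilde M$ as the supremum of $\bE_{M_0}\ell(\widetilde M,M_0)$ over
\[
\mathcal B=\{M_0:\ \|M_0\|_\infty\le1,\ \rho(M_0;k,1)\le m/n\}.
\]
\begin{itemize}
\item[(i)] Risk $O(m/n)$ is attained by an estimator with values in $\cA(k,1)$, and also by a polynomial-time estimator of rank at most $k$.
\item[(ii)] Risk $O(\sqrt{m/n})$ is attained by a polynomial-time estimator with values in $\cA(k,1)$.
\item[(iii)] Unless $\NP\subseteq\BPP$, no polynomial-time estimator with values in $\cA(k,1)$ has risk $O((m/n)^{1/2+\kappa})$ for any $\kappa>0$.
\end{itemize}
\end{corollary}

Part (iii) uses the fact that $\mathcal B$ is slightly larger than $\cA(k,1)$. Its proof applies to $M_0\in\cA(k,1)$ if the observations in one known corner of the matrix are withheld; on average there are at most $m$ of them. We do not claim (iii) for $M_0\in\cA(k,1)$ with all observations available.

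The idea behind Theorem \ref{thm:lower}(i) is as follows. The matrix $X$ has low rank except for a corner of relative side $\sqrt\delta$. Refilling the corner costs at most $\delta$, but doing so within both constraints requires solving a hard problem. The only other way into the class is to alter whole rows or columns through the corner, which costs about $\sqrt\delta$. For (iii) we replace the corner by a staircase of $T$ rectangles of equal area.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We start from a \emph{block instance}. This is a matrix $L=PQ^\top$ with given factors $P,Q\in\mathbb Q^{Ts\times q}$, divided into $s\times s$ blocks $L_{gh}$, $g,h\in[T]$, such that $\|L_{gh}\|_\infty\le1$ for $g\ne h$. The integer $T$ is fixed. One has to distinguish
\begin{equation}\label{yesno}
\text{YES: }\ \omega_r(L_{gg})\le1\ \text{ for all }g,\qquad
\text{NO: }\ \omega_R(L_{gg})\ge K+\eta\ \text{ for all }g .
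\end{equation}
Lemmas \ref{lem:fixed}, \ref{lem:game} and \ref{lem:color} show that this is NP-hard for three choices of the parameters. In each of them
\[
H=\big\lceil\max\{10,\ Ts,\ q,\ K,\ 1/\eta,\ \|P\|_\infty,\ \|Q\|_\infty\}\big\rceil
\]
is polynomially bounded. Put $k=q+Tr$.

Let $L^\circ$ be $L$ with its diagonal blocks set to zero, and let
\begin{equation}\label{template}
X^\circ=\begin{pmatrix}L^\circ&P/H\\ Q^\top/H&I_q/H^2\end{pmatrix}.
\end{equation}
Then $\|X^\circ\|_\infty\le1$. Give the last $q$ rows the block index $g=0$ and the last $q$ columns the block index $h=T+1$. Call an entry \emph{heavy} if its block indices satisfy $g<h$. Thus the heavy entries are those of the last $q$ rows, those of the last $q$ columns, and those above the diagonal blocks of $L^\circ$.

Take $m=H^D$ for a large constant integer $D$, and set
\[
b=\big\lceil\delta^{-1/(T+1)}\big\rceil,\qquad w=\big\lfloor m/(2Hb^T)\big\rfloor .
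\]
In all three cases we will have $\gamma T/(T+1)<1$, so $w\ge1$ when $D$ is large. Repeat each row of index $g$ exactly $wb^{T-g}$ times and each column of index $h$ exactly $wb^{h-1}$ times. This gives at most $2Hwb^T\le m$ rows and columns. Pad with zeros to obtain $X\in[-1,1]^{m\times m}$. An entry of a diagonal block has $w^2b^{T-1}$ copies in $X$, and a heavy entry has at least $w^2b^T$.

In the YES case choose $W_g$ of rank at most $r$ with $\|L_{gg}-W_g\|_\infty\le1$, and fill the diagonal blocks of $L^\circ$ with $L_{gg}-W_g$. The Schur complement of $I_q/H^2$ becomes $-\mathrm{diag}(W_1,\dots,W_T)$, so the rank is at most $q+Tr=k$. After the same repetitions we obtain $M\in\cA(k,1)$, which differs from $X$ in at most
\[
Ts^2w^2b^{T-1}\le m^2b^{-(T+1)}\le\delta m^2
\]
entries, and by at most $1$ in each. Hence $\rho(X;k,1)\le\delta$.

In the NO case let $A$ satisfy $\|A\|_\infty\le K$ and $\rank A<q+T(R+1)$. Choose one copy of each row and column of $X^\circ$, independently and uniformly, and let $A^\circ$ be the corresponding submatrix of $A$. The sum of $(A^\circ-X^\circ)_{ij}^2$ over the heavy entries has expectation at most $\|A-X\|_2^2/(w^2b^T)$. By Lemma \ref{lem:rank} this sum always exceeds $\xi^2$, where $\xi=H^{-4T-8}$. Using $w\ge m/(4Hb^T)$ and $b\le2\delta^{-1/(T+1)}$ we get
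\begin{equation}\label{far}
\ell(A,X)\ge\frac{\xi^2w^2b^T}{m^2}\ge\frac{\xi^2}{2^{T+4}H^2}\,\delta^{T/(T+1)}\ge\delta^{T/(T+1)+\kappa},
\end{equation}
where the last step holds when $D$ is large.

It remains to choose the instances. For (i) use Lemma \ref{lem:fixed}, where $T=r=R=K=1$, and append zero columns to $P$ and $Q$ so that $q=k-1$. Then \eqref{far} applies to every $A\in\cA(k,1)$. The Schur complement in \eqref{template} is $-L$, so $\rank X\le q+18=k+17$. For (ii) use Lemma \ref{lem:game}, where $T=1$ and $r=R=q-1$. Then \eqref{far} applies to every $A\in\cA(k,K)$, and $k\le2H\le m^\kappa$ for large $D$.

For (iii) use Lemma \ref{lem:color} with $T=14000\,t$. For large $N$ we have $k=q+Tr\le560\log_2N\le560\log_2m$, while
\[
T(R+1)>560\,t\log_2N\ge tk .
\]
So \eqref{far} applies to every $A\in\cA(tk,3/2)$. Taking $\kappa=1/(2T+2)$ in \eqref{far} gives the claim with $c=1/30000$.
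\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $L$ be a best approximation of $X$ of rank at most $k$, and let $M\in\cA(k,1)$ attain $\rho$. The algorithm uses only $L$. We have $\ell(L,X)\le\rho$, so $\ell(L,M)\le4\rho$. Solve the second-order cone program
\[
\text{minimize }\ \bar y=\frac1{m_2}\sum_jy_j\quad\text{subject to}\quad x,y\ge0,\quad\frac1{m_1}\sum_ix_i\le1,\quad x_iy_j\ge(|L_{ij}|-1)_+^2 .
\]
If $L-M=\sum_l\lambda_lu_lv_l^\top$ is a singular value decomposition, then
\[
(|L_{ij}|-1)_+^2\le(L_{ij}-M_{ij})^2\le\Big(\sum_l\lambda_lu_{li}^2\Big)\Big(\sum_l\lambda_lv_{lj}^2\Big).
\]
Rescaling the two factors gives a feasible point. As $\rank(L-M)\le2k$, the optimum satisfies
\[
\bar y\le\|L-M\|_*^2/(m_1m_2)\le8k\rho .
\]
If $\bar y=0$, return $L$. If $\bar y\ge1$, return $0$; then $\ell(0,X)\le2+2\rho$ and $k\rho\ge1/8$, so the bound holds.

Otherwise put $\theta=\bar y^{1/(t+1)}$, and let $g(i)$ be the least $g\ge1$ with $x_i\le\theta^{-g}$. Return $A_{ij}=\Theta_{ij}L_{ij}$, where $\Theta_{ij}=0$ if $g(i)>t$, and
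\[
\Theta_{ij}=1\Big/\max\Big\{1,\max_{i':\,g(i')=g(i)}|L_{i'j}|\Big\}\qquad\text{if }g(i)\le t .
\]
Clearly $\|A\|_\infty\le1$. On each of the $t$ remaining groups of rows, $A$ is obtained from $L$ by rescaling columns. Hence $\rank A\le tk$.

If $g(i)\le t$, then $(1-\Theta_{ij})^2\le\theta^{-g(i)}y_j\le(1+x_i)y_j/\theta$. By Markov's inequality at most a fraction $\theta^t$ of the rows have $g(i)>t$. The average of $(1-\Theta_{ij})^2$ is therefore at most $2\bar y/\theta+\theta^t=3\bar y^{t/(t+1)}$. The theorem follows from
\begin{equation}\label{shrink}
|A_{ij}-M_{ij}|\le|L_{ij}-M_{ij}|+(1-\Theta_{ij})
\end{equation}
and the triangle inequality.
\end{proof}

If instead $\Theta_{ij}=1/\max\{1,\max_{j'}|L_{ij'}|\}$, then $\sum_{ij}(1-\Theta_{ij})^2\le m_2\|L-M\|_2^2$. By \eqref{shrink} this gives $A\in\cA(k,1)$ with $\ell(A,X)=O(m_2\rho)$, the factor mentioned above.

\begin{proof}[Proof of Corollary \ref{cor:lepski}]
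Choose $k\ge19$ with $C_0(k+17)<C_1k$ and put $k_0=k+17$. Take $X\in\cA(k_0,1)$ from Theorem \ref{thm:lower}(i), with $3\gamma/2$ in place of $\gamma$ and $\kappa=1/12$. Then $\rho(X;k,1)$ is either at most $m^{-3\gamma/2}$ or at least $m^{-7\gamma/8}$, while $d/n$ is of order $m^{-\gamma}$.

Simulate \eqref{model} with $M_0=X$; this takes polynomial time, up to an exponentially small error in total variation. Suppose that $m$ is large and that the event in \eqref{pilot} occurs. In the first case
\[
\rho(\widehat M;k,1)^{1/2}\le(C_0k_0d/n)^{1/2}+m^{-3\gamma/4}\le(C_1kd/n)^{1/2},
\]
so $k^*\le k$. In the second case, for every $j\le k$,
\[
\rho(\widehat M;j,1)^{1/2}\ge m^{-7\gamma/16}-(C_0k_0d/n)^{1/2}>(C_1kd/n)^{1/2},
\]
so $k^*>k$. An algorithm for $k^*$ would thus distinguish the two cases with probability at least $4/5-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
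Let $L$ be a best approximation of $Y/p$ of rank at most $k$, let $M$ be a point of $\cA(k,1)$ closest to $M_0$, and put $\Xi=Y/p-M_0$. From $\|L-Y/p\|_2\le\|M-Y/p\|_2$ we get
\[
\|L-M_0\|_2^2-\|M-M_0\|_2^2\le2\langle\Xi,L-M\rangle\le2\sqrt{2k}\,\|\Xi\|\big(\|L-M_0\|_2+\|M-M_0\|_2\big).
\]
Hence $\|L-M_0\|_2\le\|M-M_0\|_2+2\sqrt{2k}\,\|\Xi\|$. By \cite{BvH}, an $m\times m$ matrix with independent centered entries of variance at most $v$ and absolute value at most $u$ has expected squared operator norm $O(mv+u^2\log m)$. Here $v,u=O(1/p)$ and $pm\ge\log m$ for large $m$, so $\bE\|\Xi\|^2=O(m/p)$. It follows that $\bE\ell(L,M_0)$ and $\bE\rho(L;k,1)$ are $O(m/n)$, uniformly over $\mathcal B$. Part (i) is proved by $L$ and its exact projection onto $\cA(k,1)$. Part (ii) follows from Theorem \ref{thm:upper} with $X=L$ and $t=1$, and Jensen's inequality.

For (iii), take $X$ from Theorem \ref{thm:lower}(i) with $\kappa/2$ in place of $\kappa$. Simulate \eqref{model} with $M_0=X$, run the estimator, and accept if $\ell(\widetilde M,X)<\delta^{1/2+\kappa/2}$. In the NO case we never accept, because $\widetilde M\in\cA(k,1)$. In the YES case $X\in\mathcal B$, and by Markov's inequality we accept with probability tending to one. In that case $X$ also agrees with a member of $\cA(k,1)$ outside a known corner of at most $\delta m^2$ entries. Since $n\delta\le m$, this proves the remark after the corollary.
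\end{proof}

\section{A confidence set without projection}\label{sec:conf}

The projection is used in \cite{CKL} because the same data serve to compute the center and its residuals. Sample splitting, as in \cite{RvdV} and in the trace regression part of \cite{CKLN}, would avoid this, but the Bernoulli model does not provide two independent samples. It is enough to split the positions and to use cross-fitting, a standard device (see, e.g., \cite{DML}).

Assign each of the $m_1m_2$ positions to $G_1$ or $G_2$ by a fair coin. The observations in $G_l$ follow \eqref{model} with $n/2$ in place of $n$. Let $\widehat M^{(l)}$ be a pilot computed from them. Let $\overline M$ equal $\widehat M^{(2)}$ on $G_1$ and $\widehat M^{(1)}$ on $G_2$, and set
\[
\hat r=\frac1n\sum_{ij}B_{ij}\big((Y_{ij}-\overline M_{ij})^2-\sigma^2\big),\qquad
z=\frac{2(2+U)^2}{\sqrt{\alpha n}},\qquad
\mathcal C_n=\{A:\ \ell(A,\overline M)\le\hat r+z\}.
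\]
For $n\ge2d\log d$ this can be done in polynomial time with the thresholding pilot.

\begin{theorem}\label{thm:conf}
Let $\alpha\in(0,1)$ and let Assumption \ref{noise} hold. For every $M_0$ with $\|M_0\|_\infty\le1$ we have $\pp_{M_0}(M_0\in\mathcal C_n)\ge1-\alpha$. If $M_0\in\cA(k_0,1)$ with $k_0\ge1$, then with probability at least $1-\alpha-2\beta$
\[
\hat r+z\le\Big(4C_0k_0+\frac{2(2+U)^2}{\sqrt\alpha}\Big)\frac dn .
\]
\end{theorem}

\begin{proof}
Condition on the split and on the data in $G_2$. The summands of $n\hat r$ indexed by $G_1$ are then independent, with means $p(M_0-\overline M)_{ij}^2$ and second moments at most $p(2+U)^4$. Their sum has variance at most $n(2+U)^4$. The same holds with $G_1$ and $G_2$ exchanged. By the triangle inequality in $L^2$,
\[
\bE\big(\hat r-\ell(\overline M,M_0)\big)^2\le4(2+U)^4/n .
\]
So $|\hat r-\ell(\overline M,M_0)|\le z$ with probability at least $1-\alpha$, which gives the coverage. On this event
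\[
\hat r+z\le\ell(\widehat M^{(1)},M_0)+\ell(\widehat M^{(2)},M_0)+2z .
\]
We conclude by \eqref{pilot} and $\sqrt n\le d/2$.
\end{proof}

\appendix
\section{Technical Lemmas}

The first lemma uses the notation of the proof of Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:rank}
Assume the NO case of \eqref{yesno} and put $\xi=H^{-4T-8}$. Suppose that $\|A^\circ\|_\infty\le K$ and that the sum of $(A^\circ-X^\circ)_{ij}^2$ over the heavy entries is at most $\xi^2$. Then $\rank A^\circ\ge q+T(R+1)$.
\end{lemma}

\begin{proof}
Write
\[
A^\circ=\begin{pmatrix}F&P/H+E_1\\ Q^\top/H+E_2&J\end{pmatrix},\qquad J=I_q/H^2+E_3,\qquad\|E_i\|\le\xi .
\]
Then $\|J^{-1}\|\le2H^2$ and $\|J^{-1}-H^2I_q\|\le2H^4\xi$. Also $\|P/H\|,\|Q/H\|\le\sqrt{Tsq}\le H$. Replacing one factor at a time, we see that $L'=(P/H+E_1)J^{-1}(Q^\top/H+E_2)$ satisfies
\[
\|L'-L\|\le4H^3\xi+4H^6\xi+H^3\xi\le9H^6\xi .
\]
By the Schur complement formula, $\rank A^\circ=q+\rank(F-L')$. Let $Z$ be $F-L$ with the blocks above the diagonal set to zero. Those blocks consist of heavy entries, so
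\begin{equation}\label{close}
\|(F-L')-Z\|\le10H^6\xi<H^{-4T}.
\end{equation}

We claim that $\sigma_{R+1}(Z_{gg})\ge\eta$ for every $g$. Otherwise some $W$ of rank at most $R$ satisfies $\|F_{gg}-L_{gg}+W\|<\eta$. Then $\|L_{gg}-W\|_\infty<K+\eta$, contrary to \eqref{yesno}.

Compress $Z$ to the leading $R+1$ left and right singular vectors of each diagonal block. The result is a square matrix $\Lambda+V$ of size $T(R+1)$. Here $\Lambda$ is diagonal with $\|\Lambda^{-1}\|\le H$, and $V$ is strictly block lower triangular. The off-diagonal blocks of $Z$ have entries bounded by $K+1$, so $\|V\|\le2H^2$. Since $(\Lambda^{-1}V)^T=0$,
\[
\|(\Lambda+V)^{-1}\|\le H\sum_{i=0}^{T-1}(2H^3)^i\le H^{4T}.
\]
Thus $\sigma_{T(R+1)}(Z)\ge H^{-4T}$, and \eqref{close} gives $\rank(F-L')\ge T(R+1)$.
\end{proof}

The remaining lemmas provide the block instances. In each of them the dimensions, the entries of $P$ and $Q$, and $1/\eta$ are polynomially bounded.

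Gillis and Shitov \cite{GS} proved that computing $\omega_1$ is NP-hard, by relating the signs of a rank-one approximation to directed cycles. We use their mechanism, but we need an input matrix of bounded rank.

\begin{lemma}\label{lem:fixed}
Problem \eqref{yesno} is NP-hard with $T=r=R=K=1$ and $q=18$.
\end{lemma}

\begin{proof}
Given triples of elements of $[N]$, it is NP-complete to decide whether $[N]$ can be $2$-colored with no monochromatic triple \cite{Lovasz}. By enlarging $N$ we may index the triples by a subset of $[N]$. Write triple $e$ as $(v(e,l))_{l\in\mathbb Z_3}$.

The rows and columns of $L$ are indexed by the elements $v\in[N]$ and the pairs $(e,l)$. Put $\varphi(i,j)=1-(i-j)^2/N^2$ and $\mu=1/(10N^2)$, and define
\begin{align*}
L_{v,v'}&=(1+2\mu)\,\varphi(v,v'),&
L_{v,(e,l)}=L_{(e,l),v}&=-(1-\mu)\,\varphi(v,v(e,l)),\\
L_{(e,l),(e',l)}&=(1+2\mu)\,\varphi(e,e'),&
L_{(e,l),(e',l+1)}&=-(1-\mu)\,\varphi(e,e'),
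\end{align*}
with the remaining entries zero. On the columns $v'$, each row is a quadratic polynomial in $v'/N$. On the columns $(e',l)$ with $l$ fixed, it is a quadratic polynomial in $e'/N$ or in $v(e',l)/N$. This gives $L=PQ^\top$ with $q=3+3\cdot5=18$ and with factors bounded by $3$.

Draw the arcs $(e,l)\to(e,l+1)$, and arcs in both directions between $(e,l)$ and $v(e,l)$. Then $L_{ii}=1+2\mu$, and $L_{ij}=-(1-\mu)$ for every arc $i\to j$. All other entries have absolute value at most $(1+2\mu)(1-10\mu)\le1-8\mu$.

Suppose that $\tau:[N]\to\{\pm1\}$ leaves no triple monochromatic, and put $\tau_{(e,l)}=-\tau_{v(e,l)}$. Each triangle $\{(e,l):l\in\mathbb Z_3\}$ has exactly one arc whose ends have equal signs, and there are no other such arcs. Let $h_i=1$ at the heads of these arcs and $h_i=0$ elsewhere. The matrix $W_{ij}=2\mu\,\tau_i\tau_j2^{h_i-h_j}$ has rank one. It satisfies $\|W\|_\infty\le4\mu$, $W_{ii}=2\mu$, and $W_{ij}\le\mu$ on arcs. Hence $\|L-W\|_\infty\le1$.

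Conversely, suppose that $\|L-xy^\top\|_\infty<1+\mu/2$. Then $x_iy_i>3\mu/2$ for all $i$, and $x_iy_j<3\mu/2$ on arcs. Let $\tau_i$ be the common sign of $x_i$ and $y_i$. If $\tau$ were constant on a directed cycle, the numbers $x_iy_j$ along its arcs would lie in $(0,3\mu/2)$. But their product equals the product of the $x_iy_i$ over its vertices, a contradiction. Applied to the $2$-cycles, this gives $\tau_{(e,l)}=-\tau_{v(e,l)}$. Applied to the triangles, it shows that no triple is monochromatic. So we may take $\eta=\mu/2$.
\end{proof}

The next lemma expresses the distance to the matrices of lower rank as the reciprocal of a bilinear maximum. For invertible matrices this idea is due to Poljak and Rohn \cite{PR}, and it is used for other entrywise norms in \cite{Ban}.

\begin{lemma}\label{lem:game}
For every fixed integer $K\ge1$, problem \eqref{yesno} is NP-hard with $T=\eta=1$ and $r=R=q-1$, where $q$ is part of the input.
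\end{lemma}

\begin{proof}
Put $\nu=1/(4K+4)$. By the PCP theorem and parallel repetition \cite{ALMSS,Raz}, there is a finite answer set $\Sigma$ for which it is NP-hard to distinguish two-prover games of value $1$ from those of value at most $\nu$. Let $N$ be the total number of questions to the two provers, and let $q=N|\Sigma|$. The norm $\max_u\sum_{a\in\Sigma}|x_{u,a}|$ on $\mathbb R^q$ equals $\|Qx\|_\infty$ for a matrix $Q$ of rank $q$ with $N2^{|\Sigma|}$ rows and entries in $\{0,\pm1\}$. For a $q\times q$ matrix $G$ set
\[
\val(G)=\max\{x^\top Gy:\ \|Qx\|_\infty\le1,\ \|Qy\|_\infty\le1\}.
\]
Let $G_0$ have, in position $((u,a),(u',a'))$, the probability of the questions $(u,u')$ if the answers $(a,a')$ are accepted, and zero otherwise. Put $G_1=\frac12\left(\begin{smallmatrix}0&G_0\\G_0^\top&0\end{smallmatrix}\right)$. Since $G_0$ is nonnegative, $\val(G_1)$ is the value of the game.

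The symmetric matrix $G_1$ has $q$ eigenvalues. So one of the $q+1$ matrices $G=G_1+\frac{j\nu}{Nq}I_q$, $0\le j\le q$, satisfies $\|G^{-1}\|_\infty\le\|G^{-1}\|\le2Nq/\nu$. We find a $G$ with this entrywise bound by trying them all. As $\val(I_q)\le N$, we have $\val(G)\ge1/2$ in the first case and $\val(G)\le2\nu$ in the second. Put $S=QG^{-1}Q^\top$ and $L=S/2$, so that $P=QG^{-1}/2$. It suffices to prove
\[
\omega_{q-1}(S)=1/\val(G).
\]

Let $x,y$ attain $\val(G)$. The matrix $Z=G^{-1}-yx^\top/\val(G)$ annihilates $Gy\ne0$. Hence $QZQ^\top$ has rank at most $q-1$. It differs from $S$ by $(Qy)(Qx)^\top/\val(G)$, which proves the upper bound.

For the lower bound we use the theorem of Krein, Krasnosel'skii and Milman \cite[Lemma IV.2.3]{Kato}: if $V,V'$ are finite-dimensional subspaces of a normed space and $\dim V'>\dim V$, then some unit vector of $V'$ is at distance $1$ from $V$. Let $\rank W\le q-1$. There is then a $y$ with $\|Qy\|_\infty=1$ such that $Qy$ is at sup-norm distance $1$ from the range of $W$. We have $|x^\top Gy|\le\val(G)\|Qx\|_\infty$ for all $x$. By the Hahn--Banach theorem, $Gy=Q^\top\lambda$ for a vector $\lambda$ with $\sum_i|\lambda_i|\le\val(G)$. Thus $S\lambda=Qy$, and
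\[
1\le\|S\lambda-W\lambda\|_\infty\le\val(G)\,\|S-W\|_\infty.\qedhere
\]
\end{proof}

The last lemma passes from a bounded low-rank matrix to a graph coloring by a covering argument, as in \cite{HMRW,CH}.

\begin{lemma}\label{lem:color}
For every fixed $T\ge2$, problem \eqref{yesno} is NP-hard with $K=3/2$, $\eta=1/10$ and
\[
q=\lceil800\ln(4TN)\rceil,\qquad r=\lceil T^{-1}\log_2N\rceil,\qquad R=\lfloor\tfrac1{25}\log_2N\rfloor,
\]
where $N\le s$ is part of the input and may be assumed large.
\end{lemma}

\begin{proof}
Given a graph on $[N]$, it is NP-hard to distinguish chromatic number at most $N^{1/T}$ from chromatic number at least $N^{1/2}$ \cite{FK,Zuckerman}.

Choose vectors $f_{g,x}\in\{\pm1\}^q$, $g\in[T]$, $x\in[N]$, whose pairwise inner products are at most $q/20$ in absolute value. By Hoeffding's inequality each vector excludes at most a fraction $2e^{-q/800}\le1/(2TN)$ of the cube. A greedy search therefore succeeds, and it takes polynomial time because $2^q$ is polynomial in $N$.

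Orient the edges. The rows of $Q$ are the $f_{g,x}$. The rows of $P$ are the vectors $\frac{1.7}{q}(f_{g,v}-f_{g,v'})$, for $g\in[T]$ and edges $e=(v,v')$. Zero rows may be added to make the blocks square, which changes neither $\omega_r$ nor $\omega_R$. In row $e$ of $L_{gg}$, the entry in column $v$ lies in $[1.615,1.785]$, and the entry in column $v'$ is its negative. All other entries of $L$, including those of the off-diagonal blocks, are at most $0.17$ in absolute value.

In the first case there is a proper coloring $\psi:[N]\to\{\pm1\}^r$. For each edge $e=(v,v')$ choose $l$ with $\psi_l(v)\ne\psi_l(v')$, and put $W_{e,x}=0.8\,\psi_l(v)\psi_l(x)$. Then $\rank W\le r$ and $\|L_{gg}-W\|_\infty\le1$ for every $g$.

Conversely, suppose that $\|L_{gg}-W\|_\infty\le1.6$ for some $g$ and some $W$ of rank at most $R$. The columns of $W$ lie in a ball of sup-norm radius $3.4$ in a space of dimension at most $R$. For every edge we have $W_{e,v}\ge0.015$ and $W_{e,v'}\le-0.015$, so the columns of adjacent vertices are at distance at least $0.03$. By the usual volume bound, the ball is covered by at most $681^R$ balls of radius $0.01$. Assigning each vertex to a ball containing its column gives a proper coloring with at most $2^{10R}\le N^{2/5}$ colors. This is impossible in the second case.
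\end{proof}

\end{document}
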